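# A Short Convergence Proof for Accelerated Variance Reduced Stochastic Extragradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper *Accelerated Variance Reduced Stochastic Extragradient Method for Sparse Machine Learning Problems* states that its algorithm, AVR-SExtraGD, solves strongly convex finite-sum problems with $\mathcal O((n+\sqrt{\kappa n})\log(1/\epsilon))$ component gradients. The standard route to such a result bounds the variance of the gradient estimator and cancels it with a tuned Young inequality. We give a self-contained proof that needs neither step. It evaluates a sampled model of the objective at the *mean* of the next iterate, and then adds four elementary inequalities. One parameter choice serves all condition numbers. The argument allows the query point to depend on the sample, so it also covers the biased second step of AVR-SExtraGD, which the original proof overlooks. The non-strongly convex rate follows from the same recursion.

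## 1 Introduction

We study the finite-sum problem

$$\min_{x\in\mathbb R^d}\Big\{P(x)=F(x)+R(x)=\frac1n\sum_{i=1}^n f_i(x)+R(x)\Big\},\tag{1}$$

with smooth convex losses $f_i$ and a convex regularizer $R$. Lasso, Elastic-Net and regularized logistic regression all have this form. Throughout, $\|\cdot\|$ is the Euclidean norm, $x_*$ is a minimizer, and $G(x)=P(x)-P(x_*)$ is the objective gap. Oracle complexity counts evaluations of the gradients $\nabla f_i$. We call the paper that introduced AVR-SExtraGD the *source paper*.

### 1.1 Recent Research Progress

SVRG (Johnson & Zhang (2013)) and Prox-SVRG (Xiao & Zhang (2014)) converge linearly on strongly convex (SC) problems. Katyusha (Allen-Zhu (2017)) accelerates them to $\mathcal O((n+\sqrt{\kappa n})\log(1/\epsilon))$, where $\kappa$ is the condition number. Simpler or more unified accelerated methods followed, including MiG (Zhou et al. (2018)), Varag (Lan et al. (2019)), loopless Katyusha (Kovalev et al. (2020)), the online learning approach of Joulani et al. (2020), and VRADA (Song et al. (2020)).

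The source paper adds a second proximal step to MiG and adapts its proof. The MiG proof is the closest earlier argument, and the simplest that we know for this family of updates. It treats only the case with no second step.

### 1.2 Main Contributions

We reprove Theorem 1 of the source paper, its main result.

- **No gradient variance bound.** The proof uses no estimate of the gradient noise, no co-coercivity and no tuned Young inequality. The losses enter only through the two tangent bounds in (2) below.
- **No separate regimes.** A single contraction replaces the two-case analysis that the source paper imports from MiG. No lemma is imported from either paper.
- **One argument for both steps.** The same lemma handles a fresh sample and a reused one. This closes a gap in the original proof.

## 2 Related Work

### 2.1 Basic Assumptions

**Assumption 1** (Smoothness). *Each $f_i$ is convex and has an $L$-Lipschitz gradient.*

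Thus, if $h$ is $F$, or some $f_i$ plus an affine function, then

$$0\le h(x)-h(y)-\langle\nabla h(y),x-y\rangle\le\frac L2\|x-y\|^2.\tag{2}$$

The source paper mentions only $F$ in its Assumption 1, but its Lemma 2 needs $L$ to bound the smoothness of the components, as in MiG. The theorem is false without this reading (Appendix B.1).

**Assumption 2** (Lower Semi-continuity). *$R$ is proper, convex and lower semi-continuous, $R(x_0)$ is finite, and $P$ has a minimizer.*

**Assumption 3** (Strong Convexity). *For some $\mu>0$, all $x,y$ and all $\xi\in\partial R(y)$,*

$$R(x)\ge R(y)+\langle\xi,x-y\rangle+\frac\mu2\|x-y\|^2.\tag{3}$$

In that case we put $\kappa=L/\mu$, and we have $G(x)\ge\frac\mu2\|x-x_*\|^2$. For non-SC problems we use (3) with $\mu=0$.

### 2.2 Prox-SVRG and Extragradient Methods

Let $\operatorname{Prox}^R_\eta(z)=\arg\min_x\{R(x)+\frac1{2\eta}\|x-z\|^2\}$. Given a snapshot $w$, Prox-SVRG takes proximal steps along

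$$\tilde\nabla f_i(x)=\nabla f_i(x)-\nabla f_i(w)+\nabla F(w).$$

This vector is the gradient of the *sampled model*

$$\varphi(x)=f_i(x)+F(w)-f_i(w)+\langle\nabla F(w)-\nabla f_i(w),x-w\rangle.\tag{4}$$

Such affine corrections are well known. They appear in DANE (Shamir et al. (2014)) and in variance reduced proximal point methods (Traoré et al. (2023)). Analysis through sampled models is developed by Davis & Drusvyatskiy (2019).

If $x$ depends on $i$, then $\tilde\nabla f_i(x)$ is in general biased. Mishchenko et al. (2020) analyze extragradient steps that share a sample, and Agarwal et al. (2020) treat repeated steps on one batch through stability. Neither gives the accelerated finite-sum rate. Driggs et al. (2019) accelerate biased estimators by bounding their bias and mean squared error.

### 2.3 Momentum Acceleration and MiG

MiG queries the estimator at $\hat x=\beta x+(1-\beta)w$. Its proof separates out the gradient error by Young's inequality and then applies the bound of Allen-Zhu (2017),

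$$\mathbb E\|\tilde\nabla f_i(y)-\nabla F(y)\|^2\le2L\big(F(w)-F(y)-\langle\nabla F(y),w-y\rangle\big).$$

VRADA relies on the same bound. It is derived from co-coercivity, for a point $y$ that does not depend on $i$. The source paper carries the resulting estimate over to its second step, where the query point does depend on $i$.

We keep the standard proximal inequality and MiG's weighted sum over an epoch. We finish with a routine Lyapunov contraction, as in Kovalev et al. (2020). The new part is the one-step argument in Lemma 1. Evaluating a tangent at a shifted point is also how co-coercivity is proved (Nesterov (2004), Theorem 2.1.5). There the shift is a gradient difference. Here it is the fluctuation of the next iterate, so it has mean zero and the linear terms vanish.

## 3 The AVR-SExtraGD Method

We state the method with equal step sizes $\eta_1=\eta_2=\eta$, as both theorems of the source paper on AVR-SExtraGD assume.

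---

**Algorithm 1** AVR-SExtraGD

**Input:** $x_0$, the number of epochs $S$, the epoch length $m$, a set $K\subseteq\{1,\dots,m\}$, and parameters $\beta,\eta$ (which depend on the epoch in the non-SC case).

**Initialize:** $\tilde x^0=x^1_0=x_0$ and $\rho=1+\eta\mu$. Put $J_k=\{k-\frac12,k\}$ for $k\in K$ and $J_k=\{k\}$ otherwise. Put $W=\sum_{k=1}^m\rho^{k-1}|J_k|$.

For $s=1,\dots,S$:

1. Set $w=\tilde x^{s-1}$ and compute $\nabla F(w)$. Write $\hat x=\beta x+(1-\beta)w$ and $T_i(x)=\operatorname{Prox}^R_\eta\big(x-\eta\tilde\nabla f_i(\hat x)\big)$.
2. For $k=1,\dots,m$, draw a fresh uniform index $i\in\{1,\dots,n\}$.
   - If $k\in K$, set $x^s_{k-1/2}=T_i(x^s_{k-1})$ and $x^s_k=T_i(x^s_{k-1/2})$.
   - Otherwise, set $x^s_k=T_i(x^s_{k-1})$.
3. Set $\tilde x^s=\frac1W\sum_{k=1}^m\rho^{k-1}\sum_{j\in J_k}\hat x^s_j$ and $x_0^{s+1}=x^s_m$.

**Output:** $\tilde x^S$.

---

Two remarks relate this statement to the original.

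- For $K=\{1,\dots,m\}$, it is exactly the algorithm of the source paper, including the reuse of the index. This is the case treated by the calculations there.
- For other $K$, the original snapshot formula refers to half-iterates that are never defined. We average the iterates actually computed, which gives exactly MiG when $K=\emptyset$. Our results for these $K$ refer to this completion of the formula.

## 4 Convergence Analysis

Both theorems follow from one recursion. The key lemmas and the complete proofs are in Appendix A.

### 4.1 For SC Problems

**Theorem 1** (Strongly Convex). *Let Assumptions 1, 2 and 3 hold. For any $m$ and $K$, choose*

$$\beta=\min\Big\{\frac12,\sqrt{\frac m{10\kappa}}\Big\},\qquad\eta=\frac1{10L\beta}.$$

*Then $L\beta+\frac{L\beta}{1-\beta}\le\frac1\eta$, and Algorithm 1 satisfies*

$$\mathbb E\,G(\tilde x^S)\le3(1+\beta)^{-S}G(x_0).$$

*In particular, for $m=\Theta(n)$, an expected error of at most $\epsilon\le G(x_0)/2$ is reached with oracle complexity*

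$$\begin{cases}\mathcal O\big(\sqrt{\kappa n}\,\log\frac{G(x_0)}\epsilon\big),&m/\kappa\le3/4,\\[2pt] \mathcal O\big(n\log\frac{G(x_0)}\epsilon\big),&m/\kappa>3/4,\end{cases}$$

*that is, $\mathcal O\big((n+\sqrt{\kappa n})\log\frac{G(x_0)}\epsilon\big)$.*

This is the source paper's theorem, which asserts these complexities for a suitable choice of $\eta$ and $\beta$ satisfying the same step size condition. Its proof takes $\eta=1/(3L\beta)$. Our constant 10 pays only for the reused sample. Without reuse, our proof works with the original parameters (see the remark in Appendix A.2). With reuse, the original one-iteration inequality can fail under the original condition (Appendix B.2).

### 4.2 For Non-SC Problems

**Theorem 2** (Non-Strongly Convex). *Let Assumptions 1 and 2 hold, and fix $\alpha\ge10$. In epoch $s$, use $\beta=\beta_s=\frac2{s+4}$ and $\eta=\frac1{L\alpha\beta_s}$, with $\rho=1$. Then*

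$$\mathbb E\,G(\tilde x^S)\le\frac{15\,G(x_0)}{(S+4)^2}+\frac{2L\alpha\|x_0-x_*\|^2}{(S+4)^2(m+|K|)}.$$

*For $m=\Theta(n)$, the oracle complexity is $\mathcal O\big(n\sqrt{G(x_0)/\epsilon}+\sqrt{nL\|x_0-x_*\|^2/\epsilon}\big)$.*

For $|K|=m$, this is the bound in the source paper's second theorem, since $4(1-\beta_1)/\beta_1^2=15$. The hypotheses differ in two ways. First, that theorem prints $\eta=1/(L\alpha)$, for which the bound is false (Appendix B.3), while its proof uses the step size above. Second, it allows $\alpha\ge8/3$, and we make no claim for $\alpha<10$ with a reused sample.

## 5 Conclusions and Future Work

The accelerated rate of AVR-SExtraGD, and of MiG as a special case, follows from the tangent bounds and proximal optimality. The only variances that appear are those of the iterates, and the squared step lengths in the proximal inequality absorb them. We have not optimized the constant 10. The largest admissible step size under sample reuse remains to be determined.

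# Appendix

## A Proofs for AVR-SExtraGD

### A.1 Key Lemmas

Fix an inner iteration and condition on everything before its index $i$ is drawn. The model $\varphi$ in (4) satisfies (2), and

$$\varphi(w)=F(w),\qquad\nabla\varphi(w)=\nabla F(w),\qquad\mathbb E\varphi(x)=F(x)\ \text{ for nonrandom }x.$$

Write $V(z)=\mathbb E\|z-\mathbb Ez\|^2$. For nonrandom $x$, we have $\mathbb E\|z-x\|^2=\|\mathbb Ez-x\|^2+V(z)$.

**Lemma 1** (One Step). *Let $0<\beta<1$ and $\eta>0$. Let $p$ be any point, possibly depending on $i$, and let $q=T_i(p)$. Then*

$$\mathbb E\,G(\hat q)\le(1-\beta)G(w)+\frac\beta{2\eta}\,\mathbb ED+\frac{L\beta^2}2\,e(p,q),$$

*where*

$$D=\|p-x_*\|^2-\rho\|q-x_*\|^2-\|q-p\|^2,\qquad e(p,q)=\|\mathbb E(q-p)\|^2+V(p)+\frac{2-\beta}{1-\beta}V(q).$$

*Proof.* Let $\ell$ be the tangent of $\varphi$ at $\hat p$, so that $\ell\le\varphi$. Put

$$u=\mathbb Eq,\qquad w'=w+\frac\beta{1-\beta}(u-q).$$

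Then $\mathbb E\hat q=\hat u=\beta q+(1-\beta)w'$ and $\mathbb Ew'=w$. We have

$$\mathbb EF(\hat q)\le F(\hat u)+\frac{L\beta^2}2V(q),\tag{5}$$

$$F(\hat u)=\mathbb E\varphi(\hat u)\le\beta\,\mathbb E\ell(q)+(1-\beta)\,\mathbb E\ell(w')+\frac{L\beta^2}2\mathbb E\|u-p\|^2,\tag{6}$$

$$\mathbb E\ell(w')\le\mathbb E\varphi(w')\le F(w)+\frac{L\beta^2}{2(1-\beta)^2}V(q).\tag{7}$$

These are the upper bound in (2), for $F$ around $\hat u$, for $\varphi$ around $\hat p$, and for $\varphi$ around $w$. In (5) and (7), the linear term pairs a nonrandom gradient with a displacement of mean zero, so it vanishes. In (6), we used that $\ell$ is affine.

By the definition of $q$, the vector $(p-q)/\eta-\nabla\varphi(\hat p)$ lies in $\partial R(q)$. Hence (3) gives

$$\ell(q)+R(q)\le\ell(x_*)+R(x_*)+\frac1\eta\langle p-q,q-x_*\rangle-\frac\mu2\|q-x_*\|^2=\ell(x_*)+R(x_*)+\frac D{2\eta}.$$

Since $\mathbb E\ell(x_*)\le\mathbb E\varphi(x_*)=F(x_*)$, it follows that

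$$\mathbb E[\ell(q)+R(q)]\le P(x_*)+\frac{\mathbb ED}{2\eta}.\tag{8}$$

Add (5), (6), (7) and (8) with weights $1$, $1$, $1-\beta$ and $\beta$. The claim follows from $R(\hat q)\le\beta R(q)+(1-\beta)R(w)$ and $\mathbb E\|u-p\|^2=\|\mathbb E(q-p)\|^2+V(p)$. $\square$

Using total expectations, define $\Delta_s=\mathbb E\,G(\tilde x^s)$ and $r_s=\mathbb E\|x_0^{s+1}-x_*\|^2$.

**Lemma 2** (One Epoch). *If epoch $s$ uses $0<\beta\le\frac12$ and $0<\eta\le\frac1{10L\beta}$, then*

$$\Delta_s\le(1-\beta)\Delta_{s-1}+\frac\beta{2\eta W}\big(r_{s-1}-\rho^mr_s\big).$$

*Proof.* Drop the superscript $s$ and condition as above, so that $x_{k-1}$ is nonrandom. Note that $\frac{2-\beta}{1-\beta}\le3$.

Let $A$ be the mean squared length of the first step of iteration $k$. This step has $V(p)=0$, so $e\le3A$. If there is a second step, let $B$ be its mean squared length. It has $V(p)\le A$ and $V(q)\le\mathbb E\|x_k-x_{k-1}\|^2\le2(A+B)$, so

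$$e\le B+A+6(A+B)=7(A+B).$$

The errors $e$ therefore total at most 10 times the sum of the mean squared step lengths. Because $10L\beta\le1/\eta$, the terms $-\|q-p\|^2$ in $D$ absorb them.

Add Lemma 1 over the one or two steps. If $k\in K$, discard the term $(1-\rho)\|x_{k-1/2}-x_*\|^2\le0$. This gives

$$\sum_{j\in J_k}\mathbb E\,G(\hat x_j)\le|J_k|(1-\beta)G(w)+\frac\beta{2\eta}\Big(\|x_{k-1}-x_*\|^2-\rho\,\mathbb E\|x_k-x_*\|^2\Big).$$

Take total expectations, multiply by $\rho^{k-1}/W$, and sum over $k$. The distances telescope, and the left side is at least $\Delta_s$ by the convexity of $G$. $\square$

### A.2 Proof of Theorem 1

*Proof.* The step size condition holds because $L\beta+\frac{L\beta}{1-\beta}\le3L\beta\le1/\eta$.

Our parameters satisfy $m\eta\mu=\frac m{10\kappa\beta}\ge\beta$. Together with $W\ge m$, this gives

$$\rho^m\ge1+\beta,\qquad c:=\frac\beta{2\eta W}\le\frac\mu2.$$

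Put $\Phi_s=\Delta_s+(1+\beta)c\,r_s$. By Lemma 2,

$$\Phi_s\le(1-\beta)\Delta_{s-1}+c\,r_{s-1}\le\frac{\Phi_{s-1}}{1+\beta}.$$

Strong convexity gives $c\,r_0\le\Delta_0$, so $\Phi_0\le3\Delta_0$. Hence $\Delta_S\le3(1+\beta)^{-S}\Delta_0$.

Since $\log(1+\beta)\ge\beta/2$, it suffices to run $\lceil\frac2\beta\log\frac{3\Delta_0}\epsilon\rceil$ epochs. Each costs at most $n+3m$ gradients, and $1/\beta=\max\{2,\sqrt{10\kappa/m}\}$. For $m=\Theta(n)$, this yields the stated complexities. $\square$

**Remark.** Suppose that $K=\emptyset$, or that the second step draws a fresh index. Conditioning before each step then gives $V(p)=0$ and $e\le\frac{2-\beta}{1-\beta}\mathbb E\|q-p\|^2$. So Lemma 2 holds under exactly the original condition $L\beta+\frac{L\beta}{1-\beta}\le\frac1\eta$. The contraction above needs only $m\eta\mu\ge\beta$. Both conditions are met by the parameters of MiG and the source paper, $\beta=\min\{\frac12,\sqrt{m/(3\kappa)}\}$ and $\eta=\frac1{3L\beta}$.

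### A.3 Proof of Theorem 2

*Proof.* Here $\rho=1$, $W=m+|K|$ and $\beta_s\le2/5$. Dividing Lemma 2 by $\beta_s^2$ gives

$$\frac{\Delta_s}{\beta_s^2}\le\frac{1-\beta_s}{\beta_s^2}\Delta_{s-1}+\frac{L\alpha}{2W}(r_{s-1}-r_s).$$

For $s\ge2$, we have $\frac{1-\beta_s}{\beta_s^2}=\frac{(s+2)(s+4)}4\le\frac{(s+3)^2}4=\frac1{\beta_{s-1}^2}$. Summing over $s$ therefore yields

$$\frac{(S+4)^2}4\Delta_S\le\frac{15}4\Delta_0+\frac{L\alpha}{2W}r_0.$$

This is the stated bound, and each epoch costs $\mathcal O(n)$ gradients when $m=\Theta(n)$. $\square$

## B Examples Concerning the Original Statements

These examples justify the comments in Sections 2 and 4. The proofs above do not use them.

### B.1 Smoothness of the Average Is Not Enough

Let $d=n$, and denote coordinates by $x^{(j)}$, with the constant $x^{(0)}=1$. Start at $x_0=0$ and take

$$F(x)=\frac12\sum_{j=1}^n\big(x^{(j)}-x^{(j-1)}\big)^2,\qquad f_1=nF,\qquad f_2=\dots=f_n=0,\qquad R(x)=\frac{\|x\|^2}{4n^2}.$$

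The function $F$ is 4-smooth, which would give $\kappa=8n^2$. The all-ones vector shows that $P(x_*)\le\frac1{4n}$. If $x^{(n)}=0$, then $F(x)\ge\frac1{2n}$ by Cauchy–Schwarz, so $G(x)\ge\frac1{4n}$.

Each evaluation of $\nabla f_1$ extends the support of the iterates by at most one coordinate. For $m=\Theta(n)$, an epoch makes $\mathcal O(1)$ such evaluations in expectation. By Markov's inequality, expected error $\frac1{10n}$ requires $\Omega(n)$ epochs, and hence $\Omega(n^2)$ oracle calls, for any $\eta$ and $\beta$. The claimed complexity would be $\mathcal O(n^{3/2}\log n)$.

### B.2 The Reused Sample Matters

Inequality (5) of the source paper asserts that, under $L\beta+\frac{L\beta}{1-\beta}\le\frac1\eta$,

$$\mathbb E\,G\Big(\frac{\hat x_{k-1/2}+\hat x_k}2\Big)\le(1-\beta)G(w)+\frac\beta{4\eta}\Big(\|x_{k-1}-x_*\|^2-\rho\,\mathbb E\|x_k-x_*\|^2\Big).$$

Its derivation places no restriction on $w$ and $x_{k-1}$. Take $d=1$, $f_1=\frac L2x^2$, all other $f_i=0$, and $R=\frac\mu2x^2$. Let $w=x_*=0$, $x_{k-1}=1$ and $t=\eta L\beta$.

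As $\mu\to0$, each step multiplies the iterate by $1-t$ if $i=1$, and leaves it fixed otherwise. The inequality would then imply

$$2t(1-1/n)\le1-(1-t)^4.$$

The values $\beta=0.01$ and $t=0.49$ satisfy the step size condition. For $n=100$, the left side exceeds $0.97$ and the right side is below $0.94$. So the inequality fails for small $\mu>0$.

### B.3 The Non-SC Bound Fails with a Constant Step Size

Take $d=1$, $f_i=0$, $R(x)=|x|$, $\eta=1/(L\alpha)$ and $x_0=4mS\eta$. There are at most $2mS$ steps, each of length at most $\eta$, so $G(\tilde x^S)\ge x_0/2$. The bound printed in the source paper equals $(15+4S)x_0/(S+4)^2$, which is less than $x_0/2$ for every $S\ge4$.
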